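\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\oC}{\overline{C}}
\newcommand{\CQ}[1]{\mathrm{(CQ}_{#1}\mathrm{)}}
\newcommand{\CQi}[1]{\mathrm{(CQ}_{#1}\mathrm{)}_{\infty}}
\newcommand{\MF}{\mathrm{(MFCQ)}_{\infty}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title[Sharp Constraint Qualifications for Pareto Existence]{Sharp Constraint Qualifications for the Existence of Pareto Solutions in Vector Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

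\begin{abstract}
This paper studies the minimization of $p$ polynomial, or $C^2$ semi-algebraic, objectives over an unbounded basic closed semi-algebraic set. Duan, Jiao, Wu and Zhou proved that a bounded section and the Palais--Smale condition yield a Pareto solution under the Mangasarian--Fromovitz constraint qualification at infinity. We introduce a strict hierarchy of weaker qualifications $\CQ{0},\CQ{1},\dots$, which starts below Guignard's and ends at Abadie's. The existence theorem holds for all such objectives if and only if $\CQ{p-1}$ holds at infinity. The exact qualification for properness is $\CQ{p}$, and for weak Pareto solutions it is $\CQ{0}$. We also remove the bounded section assumption, and show that only tangency curves along which no objective increases can obstruct existence. Examples show that the thresholds are sharp already for quartic objectives.
\end{abstract}
\maketitle

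\section{Introduction}\label{Sec:1}

The solvability of an optimization problem over an unbounded set is commonly tested by a condition of Palais--Smale type; for vector problems see \cite{Bao2010,Duan,Ha2006,KMPT,KPT}. When this condition is written with Lagrange multipliers, a constraint qualification is needed. Our purpose is to find out exactly which one, and to weaken the other hypotheses at the same time.

The problem under study is
\begin{align}\label{problem}
{\rm Min}_{\R^p_+}\{f(x)\colon x\in S\},\tag{VPO}
\end{align}
where $f=(f_1,\dots,f_p)\colon\R^n\to\R^p$ and
\begin{align}\label{SAset}
S:=\{x\in\R^n\colon g_i(x)=0,\ i=1,\dots,l,\ \ h_j(x)\ge0,\ j=1,\dots,m\}
\end{align}
is an unbounded set given by fixed real polynomials $g_i,h_j$. We call $f$ \emph{admissible} if it is semi-algebraic and of class $C^2$. Polynomial mappings are the main example. For vectors, $a\le b$ and $a<b$ mean that the inequality holds in every component.

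\subsection{Pareto values and solutions}

\begin{definition}
A vector $y\in\cl f(S)$ is a \emph{Pareto value} if no $x\in S$ satisfies $f(x)\le y$ and $f(x)\neq y$. It is a \emph{weak Pareto value} if no $x\in S$ satisfies $f(x)<y$. A point $x\in S$ is a \emph{(weak) Pareto solution} if $f(x)$ is a (weak) Pareto value. We write $\mathrm{sol}\,\eqref{problem}$ for the set of Pareto solutions.
\end{definition}

\begin{definition}
The \emph{sublevel set} at $y$ is $S_y:=\{x\in S\colon f(x)\le y\}$. Its image $[f(S)]_y:=f(S_y)$ is the \emph{section} of $f(S)$ at $y$.
\end{definition}

\subsection{Backgrounds}

A nonempty compact section contains a Pareto value; see Borwein \cite{Borwein}. Palais--Smale conditions were used by H\`a \cite{Ha2006} and by Bao and Mordukhovich \cite{Bao2010} to obtain weak and relative Pareto solutions. For polynomial $f$ and $S=\R^n$, Kim, Ph\d{a}m and Tuyen \cite{KPT} proved the following. If the section at $\bar y\in f(S)$ is bounded, then properness, the Palais--Smale condition, the Cerami condition and $M$-tameness at $\bar y$ are equivalent, and each of them gives a Pareto solution. Duan, Jiao, Wu and Zhou \cite[Theorems 4.2 and 5.1]{Duan} extended both statements to sets \eqref{SAset} satisfying $\MF$, that is, the Mangasarian--Fromovitz constraint qualification at all feasible points outside a ball. Their existence theorem is the result we improve.

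Kim, Mordukhovich, Ph\d{a}m and Tuyen \cite{KMPT} treated locally Lipschitz objectives on closed sets, with limiting normals in place of multipliers. They showed that a Pareto solution exists if and only if, at some $\bar y\in f(S)$, the section is bounded and all asymptotic critical values are attained critical values \cite[Theorem 4.1]{KMPT}. Their conditions can be written with multipliers when the limiting normal cone is generated by the constraint gradients, which requires at least Abadie's qualification. Weak Pareto solutions were studied under a weaker form of section-boundedness in \cite{LLM}. Existence under regularity or nondegeneracy of the objectives at infinity is the subject of \cite{JLP,Liu}. For $p=1$, attainment was characterized through the branches of the tangency variety by Ph\d{a}m \cite{Pham} and by Lee, Lee and Ph\d{a}m \cite{LLP}.

Weakest constraint qualifications are known for a different, local question: whether an optimal point has multipliers. For one differentiable objective the answer is Guignard's condition, by Gould and Tolle \cite{GT}. That condition is not enough for several objectives \cite{AH}. Haeser and Ramos \cite{HR} found the right multiobjective condition, and Stein and Volk \cite{SV} extended their approach. To our knowledge, no corresponding result was available for existence theorems.

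\subsection{Our contributions}

For each integer $q\ge0$ we define a condition $\CQi{q}$ on the constraints alone, with
\[
\MF\Rightarrow\text{Abadie at infinity}\Leftrightarrow\CQi{n}\Rightarrow\dots\Rightarrow\CQi{1}\Rightarrow\CQi{0}.
\]
For $q\ge1$ these are proximal variants of the condition of Haeser and Ramos, imposed outside a ball. The last one only asks for multipliers in almost every nearest point problem, and it is strictly weaker than Guignard's condition.

\begin{itemize}
\item[(i)] The existence theorem of \cite{Duan} holds for all admissible mappings with $p$ components \emph{if and only if} $\CQi{p-1}$ holds (Theorem~\ref{main}). If two variables are absent from the constraints, necessity is already shown by polynomials of degree four.
\item[(ii)] Under $\CQi{p-1}$, neither a bounded section nor properness is needed. Every nonempty sublevel set contains a Pareto solution, or else a descending tangency curve whose limit is not bounded below by any value of $f$ (Theorem~\ref{main}).
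\item[(iii)] The exact qualification for the equivalence of the four compactness conditions is $\CQi{p}$ (Theorem~\ref{equivalence}). The exact one for weak Pareto solutions is $\CQi{0}$, for every $p$. It also gives Pareto solutions whenever $\bar y$ is not a weak Pareto value (Theorem~\ref{weak}).
\item[(iv)] With limiting normals, (ii) holds with no qualification and describes all attained Pareto values (Theorem~\ref{free}). For semi-algebraic data this strengthens the sufficiency part of \cite[Theorem 4.1]{KMPT}.
\end{itemize}

Section~\ref{Sec:2} collects the tools. Section~\ref{Sec:3} introduces the qualifications and the tangency sets. Section~\ref{Sec:4} compares the compactness conditions, Section~\ref{Sec:5} contains the existence theorems, and Section~\ref{Sec:6} lists two remaining questions.

\section{Preliminaries}\label{Sec:2}

Let $\B_R$ be the closed ball of radius $R$ about the origin, and let $\Delta_p:=\{\tau\in\R^p_+\colon\sum_k\tau_k=1\}$. For $x\in S$ put $J(x):=\{j\colon h_j(x)=0\}$ and
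\begin{align*}
C(x)&:=\Big\{\sum_{i=1}^l\lambda_i\nabla g_i(x)+\sum_{j\in J(x)}\nu_j\nabla h_j(x)\colon\lambda_i\in\R,\ \nu_j\ge0\Big\},\\
L(x)&:=\{d\in\R^n\colon\langle w,d\rangle\ge0\text{ for all }w\in C(x)\},\\
\oC(x)&:=\{\lim w^\ell\colon w^\ell\in C(x^\ell),\ x^\ell\in S,\ x^\ell\to x\}.
\end{align*}
These are closed cones, and the first two are convex. We write $T(x)$ for the Bouligand tangent cone of $S$, $N(x;S)$ for the limiting normal cone and $\partial$ for the limiting subdifferential; see \cite{Mord}. One always has $T(x)\subset L(x)$. Hence $-C(x)$ consists of regular normals, and $C(x)\subset\oC(x)\subset-N(x;S)$.

\emph{Abadie's condition} at $x$ is $T(x)=L(x)$; it follows from the Mangasarian--Fromovitz condition. \emph{Guignard's condition} says that every vector which is nonnegative on $T(x)$ lies in $C(x)$. By strict separation, for $a_1,\dots,a_q\in\R^n$,
\begin{equation}\label{sep}
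\conv\{a_1,\dots,a_q\}\cap C(x)=\emptyset\iff\exists\,d\in L(x)\colon\ \max_k\langle a_k,d\rangle<0.
\end{equation}

We use freely the Tarski--Seidenberg theorem: sets defined by first-order formulas with semi-algebraic data are semi-algebraic. We also use that semi-algebraic mappings do not raise dimension, and that $\dim(\cl A\setminus A)<\dim A$ for nonempty semi-algebraic $A$. These facts and the next two lemmas are in \cite{BCR,HP}.

\begin{lemma}[Monotonicity and growth]\label{growth}
A semi-algebraic function $\varrho\colon(t_0,\infty)\to\R$ is, for large $t$, analytic and either constant or strictly monotone, and it has a Puiseux expansion at infinity. In particular, if $\varrho$ is bounded then $t\varrho'(t)\to0$. If $\varrho$ is positive, then $\varrho(t)>t^{-\alpha}$ for some integer $\alpha\ge1$ and all large $t$.
\end{lemma}

A \emph{curve at infinity} is an analytic semi-algebraic mapping $\varphi\colon(t_0,\infty)\to S$, $t_0>0$, with $\|\varphi(t)\|=t$. We increase $t_0$ whenever convenient. After reparametrization by the norm, the Curve Selection Lemma reads as follows.

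\begin{lemma}[Curve selection at infinity]\label{CSL}
Let $A\subset S\times\R^r$ be semi-algebraic, $r\geq 0$, and let $(x^\ell,u^\ell)\in A$ with $\|x^\ell\|\to\infty$. Then there is an analytic semi-algebraic mapping $(\varphi,\psi)\colon(t_0,\infty)\to A$ such that $\varphi$ is a curve at infinity. If $f$ is semi-algebraic and $f(x^\ell)\to z\in[-\infty,\infty]^p$, one can also arrange that $f(\varphi(t))\to z$.
\end{lemma}

The last lemma follows from the projection formula of \cite{BDLS}; see \cite[Lemma 2.16]{LLP} and \cite[Lemma 2.9]{JLP}. It holds for any closed semi-algebraic set $S$.

\begin{lemma}\label{chain}
Let $\varphi$ be a curve at infinity and let $\psi\colon\R^n\to\R$ be locally Lipschitz and semi-algebraic. For all large $t$ we have $\langle w,\varphi'(t)\rangle=0$ for every $w\in N(\varphi(t);S)$, and $\langle\xi,\varphi'(t)\rangle=(\psi\circ\varphi)'(t)$ for every $\xi\in\partial\psi(\varphi(t))$.
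\end{lemma}

\section{Constraint Qualifications, Tangency Sets and Their Properties}\label{Sec:3}

\begin{definition}
A tuple $(a_1,\dots,a_q)$ of vectors in $\R^n$ \emph{supports} $S$ at $x\in S$ if there is $c\ge0$ such that
\begin{equation}\label{support}
\max_k\langle a_k,x'-x\rangle+c\|x'-x\|^2\ge0\qquad\text{for all }x'\in S.
\end{equation}
For $q\ge1$, we say that $\CQ{q}$ holds at $x$ if the convex hull of every supporting $q$-tuple meets $C(x)$. We say that $\CQ{0}$ holds at $x$ if every single supporting vector lies in $\oC(x)$. The set $S$ satisfies $\CQi{q}$ if $\CQ{q}$ holds at all its points outside some ball.
\end{definition}

It suffices to check \eqref{support} for $x'$ near $x$, since a larger $c$ then covers the other points. Note also that \eqref{support} implies
\begin{equation}\label{tangent}
\max_k\langle a_k,d\rangle\ge0\qquad\text{for all }d\in T(x).
\end{equation}
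A supporting tuple whose convex hull misses $C(x)$ will be called \emph{violating}.

\begin{lemma}\label{hierarchy}
\begin{itemize}
\item[(i)] $\CQ{q+1}$ implies $\CQ{q}$, and Guignard's condition implies $\CQ{1}$.
\item[(ii)] For $q\ge n$, $\CQ{q}$ is equivalent to Abadie's condition.
\item[(iii)] $\CQi{0}$ holds if and only if there is $R$ such that, for almost every $z\in\R^n$, each nearest point $x$ of $S$ to $z$ with $\|x\|>R$ satisfies $x-z\in C(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Repeat a vector of the tuple, or use $C\subset\oC$ if $q=0$. The second claim follows from \eqref{tangent}.

(ii) If $T(x)=L(x)$, then \eqref{sep} and \eqref{tangent} exclude violating tuples. Conversely, let $d\in L(x)\setminus T(x)$. Since $T(x)$ is a closed cone, there is a simplicial cone $K=\{\xi\colon\langle a_k,\xi\rangle\le0,\ k=1,\dots,n\}$ with $d$ in its interior and $K\cap T(x)=\{0\}$. For $x'\in S\setminus\{x\}$ near $x$ we have $x'-x\notin K$, so $(a_1,\dots,a_n)$ supports $S$ at $x$. It is violating by \eqref{sep}.

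(iii) Assume the nearest point property. Let $a$ support $S$ at $x$ with constant $c$, where $\|x\|>R$. Take $s>0$ with $2sc<1$ and put $z:=x-sa$. For $x'\in S$,
\[
\|x'-z\|^2-\|x-z\|^2\ge(1-2sc)\|x'-x\|^2,
\]
so $x$ is the only nearest point to $z$. Choose nonexceptional $z^\ell\to z$, with nearest points $x^\ell$. Then $x^\ell\to x$, and $(x^\ell-z^\ell)/s\in C(x^\ell)$ tends to $a$. Thus $a\in\oC(x)$.

For the converse we count dimensions, as in \cite{DL}. Partition $S$ into finitely many semi-algebraic $C^1$ manifolds $M$. Since $T_xM\subset L(x)$, the cone $C(x)$ is orthogonal to $T_xM$. So the graph $G$ of $C$ has dimension at most $n$. If $x$ is a nearest point to $z$, then $x-z$ supports $S$ at $x$. If $\CQ{0}$ holds outside $\B_R$, the exceptional points $z$ therefore lie in the image of $\cl G\setminus G$ under $(x,a)\mapsto x-a$. This image has dimension less than $n$.
\end{proof}

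No two consecutive levels of the hierarchy coincide.

\begin{example}\label{strict}
For each $q\ge0$ we give a set $S^q$ which satisfies $\CQ{q}$ everywhere but not $\CQi{q+1}$. Each is defined by one equation, so only points where its gradient vanishes need attention. There $C(x)=\{0\}$ and $L(x)=\R^n$, and these points form an unbounded set.

Let $S^0:=\{x\in\R^4\colon x_2^2-x_1^4=0\}$. Where $x_1=x_2=0$, the supporting vectors are the multiples of $(0,1,0,0)$, so $\CQ{1}$ fails. Since $C(s,s^2,x_3,x_4)=\R\,(-2s,1,0,0)$ for $s\ne0$, condition $\CQ{0}$ holds.

For $q\ge1$ let $S^q\subset\R^q\times\R^q\times\R^2$ be the zero set of $Q(u,w,s):=\|u\|^2-\|w\|^2$. Where $u=w=0$, the tangent cone is $S^q$. Suppose that $(a_1,\dots,a_q)$ is violating there. By \eqref{sep} and \eqref{tangent}, the convex set $U:=\{d\colon\max_k\langle a_k,d\rangle<0\}$ is nonempty and misses $S^q$. So $Q$ has one sign on $U$, say positive. Let $E$ be the common kernel of the $a_k$ in $\R^{2q}\times\{0\}$; then $\dim E\ge q$. If $d'$ is the projection of some $d\in U$ to $\R^{2q}\times\{0\}$, then $Q>0$ on $d'+E$. Hence $d'\notin E$ and $Q\ge0$ on $\R d'+E$. This subspace has dimension at least $q+1$, so it contains a vector $(0,w,0)\neq0$, a contradiction. Thus $\CQ{q}$ holds.

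Now consider the $q+1$ linear forms $-w_k-u_1/q^2$ $(k\le q)$ and $\sum_kw_k-u_1/q^2$. If all are negative, then $u_1>0$ and $|w_k|<u_1/q$ for all $k$, so $Q>0$. They therefore support $S^q$ at the points with $u=w=0$. All are negative when $u_1=1$ and $w=0$, so $\CQ{q+1}$ fails.
\end{example}

\begin{definition}
For admissible $f$, the \emph{critical set} and the \emph{positive tangency set} are
\begin{align*}
\Sigma&:=\Big\{x\in S\colon\sum_k\tau_k\nabla f_k(x)\in C(x)\text{ for some }\tau\in\Delta_p\Big\},\\
\Gamma^+&:=\Big\{x\in S\colon\sum_k\tau_k\nabla f_k(x)-\mu x\in\oC(x)\text{ for some }\tau\in\Delta_p,\ \tau>0,\ \mu\in\R\Big\}.
\end{align*}
\end{definition}

Both sets are semi-algebraic. The next lemma shows that the level of qualification needed is the number of objectives that reach their bound.

\begin{lemma}\label{barrier}
Let $f$ be admissible, and let $\CQ{q}$ hold on $S\setminus\B_R$. Let $\hat x\in S_y\setminus\B_R$, and suppose that $f_k(\hat x)=y_k$ for at most $q$ indices $k$. Then $\hat x\in\Sigma$, or there is $x\in\Gamma^+\setminus\B_R$ with $f(x)<y$.
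\end{lemma}

\begin{proof}
Suppose first that $f(x')<y$ for some $x'\in S\setminus\B_R$. Fix $\rho>\|x'\|$ and let $x$ maximize
\[
\Pi(x):=(\|x\|^2-R^2)(\rho^2-\|x\|^2)\prod_{k}(y_k-f_k(x))
\]
on the compact set $\{x\in S_y\colon R\le\|x\|\le\rho\}$. The maximum is positive, so all factors are positive at $x$. Hence $x$ is a local minimizer on $S$ of the $C^2$ function $-\log\Pi$. By Taylor's formula its gradient supports $S$ at $x$, and so lies in $\oC(x)$ by $\CQ{0}$. This gradient has the form $\sum_k\nabla f_k(x)/(y_k-f_k(x))-\mu x$. Normalizing the weights gives $x\in\Gamma^+$.

Suppose now that there is no such $x'$. Then $I:=\{k\colon f_k(\hat x)=y_k\}$ is nonempty, and $\max_{k\in I}(f_k(x)-f_k(\hat x))\ge0$ for $x\in S$ near $\hat x$. By Taylor's formula, $(\nabla f_k(\hat x))_{k\in I}$ supports $S$ at $\hat x$. Since $1\le|I|\le q$, we get $\hat x\in\Sigma$.
\end{proof}

For the necessity proofs we need objectives that are constant along a curve and whose gradients form violating tuples. Such tuples must be orthogonal to the curve. We show that this can be arranged without making them longer.

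\begin{lemma}\label{straight}
Let $q\ge1$. For $t$ near $\bar t$, let $\gamma(t)\in S$, $a_k(t)$ and $c(t)$ be of class $C^2$, and let $(a_1(t),\dots,a_q(t))$ support $S$ at $\gamma(t)$ with constant $c(t)$. If this tuple is violating for $t=\bar t$, then there is a violating $q$-tuple at $\gamma(\bar t)$ whose members are orthogonal to $\gamma'(\bar t)$ and lie in the span of the $a_k(\bar t)$.
\end{lemma}

\begin{proof}
Write $x:=\gamma(\bar t)$, $a_k:=a_k(\bar t)$ and $b_k:=\langle a_k,\gamma'(\bar t)\rangle$. Expanding \eqref{support} at the parameter $\bar t-s$ gives a constant $c_1$ such that
\begin{equation}\label{shift}
\max_k\big(\langle a_k,\xi\rangle+sb_k\big)\ge-c_1(\|\xi\|^2+s^2)
\end{equation}
for all $\xi\in S-x$ and all small $|s|$. Taking $\xi=0$ shows that $\min_kb_k\le0\le\max_kb_k$. So $\Delta':=\{\tau\in\Delta_q\colon\langle\tau,b\rangle=0\}$ is nonempty, and linear programming duality gives
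\[
\min_{s\in\R}\max_k(u_k+sb_k)=\max_{\tau\in\Delta'}\langle\tau,u\rangle\qquad(u\in\R^q).
\]
The piecewise linear function of $s$ on the left is constant, or it attains its minimum at a break point $(u_j-u_k)/(b_k-b_j)$. In both cases it has a minimizer with $|s|\le c_2\|u\|$, where $c_2$ depends only on $b$. Use this $s$ in \eqref{shift}, with $u_k=\langle a_k,\xi\rangle$. For the polytope $P:=\{\sum_k\tau_ka_k\colon\tau\in\Delta'\}$ we obtain
\[
\max_{a\in P}\langle a,\xi\rangle\ge-c_3\|\xi\|^2\qquad\text{for all small }\xi\in S-x.
\]

The span $V$ of $P$ is orthogonal to $\gamma'(\bar t)$ and lies in the span of the $a_k$, but $P$ may have more than $q$ vertices. By \eqref{sep} there are $d\in L(x)$ and $\sigma>0$ with $\langle a,d\rangle\le-\sigma$ on $P$. The affine space $H:=\{a\in V\colon\langle a,d\rangle=-1\}$ has dimension at most $q-1$. So its compact subset $\{a/|\langle a,d\rangle|\colon a\in P\}$ lies in the convex hull of $q$ points $a_1',\dots,a_q'\in H$. For small $\xi\in S-x$,
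\[
\max_k\langle a_k',\xi\rangle\ge\max_{a\in P}\frac{\langle a,\xi\rangle}{|\langle a,d\rangle|}\ge-\frac{c_3}{\sigma}\|\xi\|^2.
\]
Thus $(a_1',\dots,a_q')$ supports $S$ at $x$. It is violating because $\langle a_k',d\rangle=-1$ for all $k$.
\end{proof}

\begin{lemma}\label{badcurve}
Suppose that $\CQi{q}$ fails, and let $k$ range from $1$ to $\max\{q,1\}$. There are a curve at infinity $\gamma\colon(t_0,\infty)\to S$ and analytic semi-algebraic functions $\phi_k$ on $\R^n\setminus\B_{t_0}$ such that
\begin{itemize}
\item[(a1)] $\phi_k\circ\gamma\equiv0$;
\item[(a2)] $\max_k\phi_k(x)\ge\|x-\gamma(\|x\|)\|^2$ for $x\in S\setminus\B_{t_0}$;
\item[(a3)] for all $t>t_0$, the convex hull of the vectors $\nabla\phi_k(\gamma(t))$ has distance at least $2$ from $C(\gamma(t))$ if $q\ge1$, and from $\oC(\gamma(t))$ if $q=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q\ge1$. Lemma~\ref{CSL} gives a curve at infinity $\gamma$ with violating tuples, and constants, depending analytically on $t$. By Lemma~\ref{straight}, each $\gamma(t)$ has a violating $q$-tuple orthogonal to $\gamma'(t)$. After scaling, its convex hull has distance at least $2$ from the cone $C(\gamma(t))$. These requirements are semi-algebraic. A second use of Lemma~\ref{CSL}, over the image of $\gamma$, gives such tuples $(a_k(t))$ and constants $c(t)$ that are analytic and semi-algebraic in $t$.

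If $q=0$, Lemma~\ref{CSL} directly gives $\gamma$, $c$ and a supporting vector $a_1(t)$ at distance at least $2$ from $\oC(\gamma(t))$. It is orthogonal to $\gamma'(t)$ by \eqref{tangent}, since $\pm\gamma'(t)\in T(\gamma(t))$.

In both cases set, with $t=\|x\|$,
\[
\phi_k(x):=\langle a_k(t),x-\gamma(t)\rangle+(c(t)+1)\|x-\gamma(t)\|^2.
\]
Then (a1) is clear and (a2) follows from \eqref{support}. Finally,
\[
\nabla\phi_k(\gamma(t))=a_k(t)-\langle a_k(t),\gamma'(t)\rangle\,\gamma(t)/t=a_k(t),
\]
which gives (a3).
\end{proof}

\section{Palais--Smale Condition, Cerami Condition, $M$-tameness and Properness}\label{Sec:4}

We keep the definitions of \cite{Duan}. The \emph{Rabier function} of an admissible mapping $f$ is
\[
v(x):=\min_{\tau\in\Delta_p}\dist\Big(\sum_k\tau_k\nabla f_k(x),\,C(x)\Big),\qquad x\in S,
\]
so that $\Sigma=\{v=0\}$. The \emph{tangency variety} $\Gamma(f,S)$ consists of the points $x\in S$ at which
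\[
\sum_k\tau_k\nabla f_k(x)-\sum_i\lambda_i\nabla g_i(x)-\sum_{j\in J(x)}\nu_j\nabla h_j(x)-\mu x=0
\]
for some multipliers, not all zero, with $\tau_k,\nu_j\ge0$.

\begin{definition}
Let $\bar y\in\R^p$. Consider sequences $x^\ell\in S_{\bar y}$ such that $\|x^\ell\|\to\infty$ and $f(x^\ell)$ converges in $\R^p$. At $\bar y$, the mapping $f$
\begin{itemize}
\item[(i)] is \emph{proper} if there is no such sequence;
\item[(ii)] satisfies the \emph{Palais--Smale condition} if there is none with $v(x^\ell)\to0$;
\item[(iii)] satisfies the \emph{Cerami condition} if there is none with $\|x^\ell\|v(x^\ell)\to0$;
\item[(iv)] is \emph{$M$-tame} if there is none in $\Gamma(f,S)$.
\end{itemize}
The limits of $f(x^\ell)$ along the sequences excluded in (iii) form the set $K_{\infty,\le\bar y}(f,S)$.
\end{definition}

The computation in the next proof is adapted from \cite[Proposition 3.2]{KPT} and \cite[Theorem 4.1]{Duan}. No qualification is needed for it.

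\begin{lemma}\label{cerami}
Let $\varphi$ be a curve at infinity in $S_{\bar y}$ with $f(\varphi(t))\to z\in\R^p$. Suppose that $\varphi$ lies in $\Sigma$, or that it lies in $\Gamma^+$ and $f\circ\varphi<\bar y$. Then $z\in K_{\infty,\le\bar y}(f,S)$.
\end{lemma}

\begin{proof}
In the first case $v\circ\varphi\equiv0$. In the second, choose $\tau(t)\in\Delta_p$ and $\mu(t)$ with
\[
w(t):=\sum_k\tau_k(t)\nabla f_k(\varphi(t))-\mu(t)\varphi(t)\in\oC(\varphi(t)).
\]
By Lemma~\ref{chain}, $\langle w(t),\varphi'(t)\rangle=0$ for large $t$. That is, $t\mu(t)=\sum_k\tau_k(t)(f_k\circ\varphi)'(t)$. By Lemma~\ref{growth},
\[
\|\varphi(t)\|\,\Big\|\sum_k\tau_k(t)\nabla f_k(\varphi(t))-w(t)\Big\|=t^2|\mu(t)|\le\max_k|t\,(f_k\circ\varphi)'(t)|\to0.
\]
For each large integer $\ell$, approximate $(\varphi(\ell),w(\ell))$ by a pair $(x^\ell,w^\ell)$ with $x^\ell\in S$ and $w^\ell\in C(x^\ell)$. If the approximation is close enough, then $f(x^\ell)<\bar y$, $\|x^\ell\|>\ell-1$, $\|f(x^\ell)-f(\varphi(\ell))\|<1/\ell$ and $\|x^\ell\|v(x^\ell)<\ell^2|\mu(\ell)|+1/\ell$. This is the required sequence.
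\end{proof}

\begin{theorem}\label{bounded}
Let $S$ satisfy $\CQi{q}$ and let $f$ be admissible. Suppose that $[f(S)]_{\bar y}$ is bounded and that the Cerami condition holds at $\bar y$. Then the set of points $x\in S_{\bar y}$ with $f_k(x)=\bar y_k$ for at most $q$ indices $k$ is bounded.
\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{barrier} applies for all large $R$. So one of the semi-algebraic sets $\Sigma\cap S_{\bar y}$ and $\{x\in\Gamma^+\colon f(x)<\bar y\}$ is unbounded, and it contains a curve at infinity. Along this curve $f$ is bounded, hence convergent. Lemma~\ref{cerami} now contradicts the Cerami condition.
\end{proof}

For the converse statements we extend the functions of Lemma~\ref{badcurve} to $\R^n$. Let $\chi(s)$ equal $1$ for $s\le0$, $(1-s^3)^3$ for $0\le s\le1$, and $0$ for $s\ge1$. This is a semi-algebraic $C^2$ function. Write $t=\|x\|$ and $t_1:=t_0+2$. For an integer $\alpha\ge1$ and a curve at infinity $\eta$ defined on $(t_0,\infty)$, put
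\[
\theta_\eta(x):=\chi(t_1-t)\,\chi\big(t^{2\alpha}\|x-\eta(t)\|^2\big).
\]
Products containing the factor $\chi(t_1-t)$ are understood to be zero for $t\le t_0+1$. Then $0\le\theta_\eta\le1$, and $\theta_\eta=1$ exactly on $\eta([t_1,\infty))$, where its gradient vanishes. For $q\ge1$ and $\gamma,\phi_k$ as in Lemma~\ref{badcurve}, define
\[
Z:=\gamma([t_1,\infty)),\qquad u_k:=\theta_\gamma\phi_k+1-\theta_\gamma\quad(k=1,\dots,q).
\]
The functions $u_k$ are admissible, and (a1) and (a2) give
\begin{equation}\label{uprop}
u_k=0\ \text{ and }\ \nabla u_k=\nabla\phi_k\ \text{ on }Z,\qquad\max_{k\le q}u_k>0\ \text{ on }S\setminus Z.
\end{equation}

\begin{theorem}\label{equivalence}
Fix $p\ge1$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $S$ satisfies $\CQi{p}$.
\item[(ii)] For every admissible $f\colon\R^n\to\R^p$ and every $\bar y\in f(S)$ with bounded section, properness, the Palais--Smale condition, the Cerami condition and $M$-tameness at $\bar y$ are equivalent.
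\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). When the section is bounded, properness means that $S_{\bar y}$ is bounded, and it implies the other three conditions. The Cerami condition, and hence the Palais--Smale condition, implies properness by Theorem~\ref{bounded} with $q=p$.

$M$-tameness implies properness with no qualification, as in \cite{Duan}. Indeed, if a sphere about the origin meets $S_{\bar y}$, minimize $\max_k(f_k-\bar y_k)$ over its intersection with $S$. The minimizer lies in $S_{\bar y}$, and in $\Gamma(f,S)$ by the Fritz John conditions. So $\Gamma(f,S)\cap S_{\bar y}$ is unbounded if $S_{\bar y}$ is.

If (i) fails, take $q=p$, $f:=(u_1,\dots,u_p)$ and $\bar y:=0$. By \eqref{uprop} and (a3), we have $S_{\bar y}=Z$, the section is $\{0\}$, and $v\ge2$ on $Z$. So $f$ satisfies the Palais--Smale condition at $\bar y$ but is not proper there.
\end{proof}

\section{Existence of Pareto Solutions}\label{Sec:5}

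\begin{definition}\label{descending}
A curve at infinity $\varphi$ is a \emph{descending tangency curve} if either
\begin{itemize}
\item[(I)] it lies in $\Gamma^+$ and every $f_k\circ\varphi$ is strictly decreasing; or
\item[(II)] it lies in $\Sigma$, every $f_k\circ\varphi$ is nonincreasing, and at least one is strictly decreasing.
\end{itemize}
Its \emph{limit value} is $z:=\lim_{t\to\infty}f(\varphi(t))\in(\R\cup\{-\infty\})^p$.
\end{definition}

Here is the main result. Assertion (iv) is the Palais--Smale case of \cite[Theorem 5.1]{Duan}, and (iii) contains the Cerami case. The proper and $M$-tame cases need no qualification, by the proof of Theorem~\ref{equivalence}.

\begin{theorem}\label{main}
Let $S$ be given by \eqref{SAset} and fix $p\ge1$. The following assertions are equivalent, where {\rm(ii)--(iv)} are required for all admissible $f\colon\R^n\to\R^p$ and all $\bar y\in f(S)$.
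\begin{itemize}
\item[(i)] $S$ satisfies $\CQi{p-1}$.
\item[(ii)] The set $S_{\bar y}$ contains a Pareto solution, or it contains a descending tangency curve whose limit value is not in $f(S)+\R^p_+$.
\item[(iii)] If $[f(S)]_{\bar y}$ is bounded and $K_{\infty,\le\bar y}(f,S)\subset f(S)+\R^p_+$, then $S_{\bar y}$ contains a Pareto solution.
\item[(iv)] If $[f(S)]_{\bar y}$ is bounded and the Palais--Smale condition holds at $\bar y$, then \eqref{problem} has a Pareto solution.
\end{itemize}
If two of the variables do not occur in the constraints, then {\rm(i)} already follows from {\rm(iv)} for polynomial mappings of degree at most four.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We build a decreasing sequence of values, in the manner of the ordering principle of Br\'ezis and Browder \cite{BB}. Let $\CQ{p-1}$ hold outside $\B_{R_0}$, and suppose that $S_{\bar y}$ contains no Pareto solution. Put $y^0:=\bar y$.

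Let $y^{\ell-1}\in f(S_{\bar y})$ be given, and put $R:=R_0+\ell$. There is $y\in f(S)$ with $y\le y^{\ell-1}$ and $S_y\cap\B_R=\emptyset$. Indeed, if $y^{\ell-1}$ itself does not qualify, let $x'$ minimize $\sum_kf_k$ on $S_{y^{\ell-1}}\cap\B_R$. Since $x'$ is not a Pareto solution, some $y\in f(S)$ satisfies $y\le f(x')$ and $y\ne f(x')$, and this $y$ qualifies.

As $y$ is not a Pareto value either, there is $\hat x\in S_y$ with $f(\hat x)\ne y$. So $f_k(\hat x)=y_k$ for at most $p-1$ indices. Lemma~\ref{barrier} yields $x^\ell\in S_y$ such that
\begin{itemize}
\item[(b1)] $x^\ell\in\Gamma^+$ and $f(x^\ell)<y^{\ell-1}$; or
\item[(b2)] $x^\ell\in\Sigma$.
\end{itemize}
Put $y^\ell:=f(x^\ell)$. Then $y^\ell\le y^{\ell-1}$ and $S_{y^\ell}\cap\B_{R_0+\ell}=\emptyset$. Hence $\|x^\ell\|\to\infty$, and $y^\ell$ decreases to some $z\in(\R\cup\{-\infty\})^p$. Since $\bigcap_\ell S_{y^\ell}=\emptyset$, we have $z\notin f(S)+\R^p_+$.

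If (b1) occurs infinitely often, then $y^\ell>z$ for all $\ell$, and we apply Lemma~\ref{CSL} to $\{x\in\Gamma^+\colon z<f(x)\le\bar y\}$. Otherwise we apply it to $\{x\in\Sigma\colon z\le f(x)\le\bar y\}$. We obtain a curve at infinity $\varphi$ in that set with $f(\varphi(t))\to z$. Each $f_k\circ\varphi$ is eventually constant or strictly monotone, and is never below its limit. So it is eventually constant or strictly decreasing. In the first case no component is constant. In the second case not all are, because $z\notin f(S)$. Thus a tail of $\varphi$ is the required curve.

\smallskip
(ii)$\Rightarrow$(iii). Let $\varphi$ be a descending tangency curve in $S_{\bar y}$. Its limit value $z$ is finite because the section is bounded, and $f\circ\varphi<\bar y$ in case (I). By Lemma~\ref{cerami}, $z\in K_{\infty,\le\bar y}(f,S)\subset f(S)+\R^p_+$. This excludes the second alternative in (ii).

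\smallskip
(iii)$\Rightarrow$(iv). The Palais--Smale condition gives $K_{\infty,\le\bar y}(f,S)=\emptyset$.

\smallskip
(iv)$\Rightarrow$(i). Suppose that (i) fails, and let $q\le p-1$ be the least integer for which $\CQi{q}$ fails. It suffices to contradict (iv) with $q+1$ objectives, since repeating a component changes neither the solutions nor the function $v$. Take $\gamma$ and $\phi_k$ from Lemma~\ref{badcurve}. Write $t=\|x\|$ and $\kappa(x):=1/(1+t^2)$, so that $\|\nabla\kappa\|\le1$. In each case below we take $\bar y:=f(\gamma(t_1))$.

\emph{Case 1: $q=0$.} For each $t$ we have
\begin{equation}\label{tube}
\dist(\nabla\phi_1(x),C(x))\ge1
\end{equation}
at all $x\in S$ close enough to $\gamma(t)$. Otherwise a limit of vectors in $C(x)$ would give a point of $\oC(\gamma(t))$ within distance $1$ of $\nabla\phi_1(\gamma(t))$, against (a3). The radius of closeness can be chosen semi-algebraic in $t$. By Lemma~\ref{growth} we can choose $\alpha$ and $t_0$ so that \eqref{tube} holds whenever $x\in S$, $t=\|x\|>t_0$ and $\|x-\gamma(t)\|\le t^{-\alpha}$. Define
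\[
f:=\chi(t_1-t)\,t^{2\alpha}\phi_1+1-\chi(t_1-t)+\kappa.
\]
By (a1) and (a2), $f>0$ on $S$ and $f(\gamma(t))\to0$. So the section is bounded and there is no minimizer.

Let $x\in S_{\bar y}$ with $t>t_1$. Since $\bar y<1$, we have $0\le t^{2\alpha}\phi_1(x)\le1$, and so $\|x-\gamma(t)\|\le t^{-\alpha}$ by (a2). Moreover,
\[
\nabla f(x)=t^{2\alpha}\nabla\phi_1(x)+2\alpha t^{2\alpha-2}\phi_1(x)\,x+\nabla\kappa(x).
\]
By \eqref{tube}, $v(x)\ge t^{2\alpha}-2\alpha/t-1$. Hence the Palais--Smale condition holds at $\bar y$.

\emph{Case 2: $q=1$.} Let $f:=(u_1,u_1+\kappa)$. By \eqref{uprop}, $f_1\ge0$ and $f_2>0$ on $S$, while $f(\gamma(t))=(0,1/(1+t^2))$ for $t\ge t_1$. So there is no Pareto solution. On the other hand $S_{\bar y}=Z$, the section is bounded, and $v\ge2-\|\nabla\kappa\|\ge1$ on $Z$ by (a3).

\emph{Case 3: $q\ge2$.} We claim that $S$ has at least $q+1$ points of norm $t$ for all large $t$. If not, by semi-algebraicity their number is eventually a constant not exceeding $q$. Selecting all of them by Lemma~\ref{CSL}, we see that outside a ball $S$ is a finite union of disjoint curves at infinity. Then $S$ coincides with the image of $\gamma$ near $\gamma(t)$, so $\phi_1$ vanishes on $S$ near that point. By Taylor's formula $\nabla\phi_1(\gamma(t))$ supports $S$ there, and by (a3) it is not in $C(\gamma(t))$. Thus $\CQi{1}$ fails, against the minimality of $q$.

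We may therefore select curves at infinity $\eta_1,\dots,\eta_q$ such that $\gamma(t),\eta_1(t),\dots,\eta_q(t)$ are distinct. By Lemma~\ref{growth}, choose $\alpha$ and $t_0$ so that, for $t>t_0$, these points are more than $2t^{-\alpha}$ apart, and $|\phi_k(x)|\le1$ whenever $\|x\|=t$ and $\|x-\gamma(t)\|\le t^{-\alpha}$. Then $u_k\ge-1$, and at each point at most one of $\theta_\gamma,\theta_{\eta_1},\dots,\theta_{\eta_q}$ is nonzero.

Let $u:=(u_1,\dots,u_q,u_1+\kappa)$. For $j\le q$, let $w^j\colon\R^n\to\R^{q+1}$ have $j$th component $\kappa$ and all other components $-1$. Define the admissible mapping
\[
f:=\Big(1-\sum_{j=1}^q\theta_{\eta_j}\Big)u+\sum_{j=1}^q\theta_{\eta_j}w^j.
\]
All its components are at least $-1$, and $f=u$ near $Z$.

Each $x\in S\setminus Z$ has $f_j(x)>0$ for some $j\le q$. If all $\theta_{\eta_j}(x)$ vanish, this is \eqref{uprop}. If $\theta_{\eta_j}(x)>0$, then $u_j(x)=1$, and $f_j(x)$ is a convex combination of $1$ and $\kappa(x)$. For this $j$ and large $s$, the vector $f(\eta_j(s))=w^j(\eta_j(s))$ is below $f(x)$, strictly in the $j$th component. So $x$ is not a Pareto solution. No point of $Z$ is one either, since $f(\gamma(t))=(0,\dots,0,1/(1+t^2))$. Yet $S_{\bar y}=Z$, the section is bounded, and $v\ge1$ on $Z$ as in Case 2.

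\smallskip
\emph{The polynomial statement.} Suppose that $x_{n-1},x_n$ do not occur in the constraints, and let $\pi$ be the projection that sets them to zero. Then $C(x)$ lies in $\pi(\R^n)$ and depends only on $\pi(x)$. Let $\CQ{q}$ fail at a point $x^*$, where now $q=p-1$.

If $q\ge1$, apply Lemma~\ref{straight} twice, with constant tuples, along the lines through $x^*$ in the last two coordinate directions. The second application preserves the first orthogonality, since it stays in the span. We get a violating tuple $a_1,\dots,a_q\in\pi(\R^n)$. If $q=0$, take a supporting vector $a_1\notin\oC(x^*)$; it lies in $\pi(\R^n)$ by \eqref{tangent}. With $c$ from \eqref{support}, put
\[
\psi_k(x):=\langle a_k,x-x^*\rangle+(c+1)\|\pi(x-x^*)\|^2.
\]
Applying \eqref{support} to $x^*+\pi(x-x^*)\in S$ gives $\max_k\psi_k(x)\ge\|\pi(x-x^*)\|^2$ on $S$. The classical polynomial
\[
\omega(r,s):=(rs-1)^2+r^2
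\]
has range $(0,\infty)$. Let
\[
f:=\big(\psi_1,\dots,\psi_q,\ \psi_1+\omega(x_{n-1},x_n)\big),\qquad\bar y:=(0,\dots,0,\varepsilon)\in f(S),
\]
where $\varepsilon>0$, and only the last component is present if $q=0$. There is no Pareto solution, because $\omega$ can always be lowered.

If $q\ge1$, then $\pi(x)=\pi(x^*)$ on $S_{\bar y}$. So the section is bounded, and $v\ge\dist(\conv\{a_k\},C(x^*))>0$ on $S_{\bar y}$. If $q=0$, then $f>0$ on $S$, and on $S_{\bar y}$ we have $\|\pi(x-x^*)\|^2\le\varepsilon$ and $v(x)\ge\dist(\nabla\psi_1(x),C(x))$. Since $a_1\notin\oC(x^*)$, this distance is bounded away from zero when $\varepsilon$ is small. In both cases (iv) fails.
\end{proof}

\begin{remark}\label{line}
(i) By Lemma~\ref{hierarchy}, the existence theorem holds for every number of objectives exactly when Abadie's condition holds outside a ball. On the set $S^q$ of Example~\ref{strict} it holds for $p\le q+1$, and it fails for a quartic mapping when $p=q+2$.

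(ii) For general $S$, necessity cannot be tested with polynomials alone. On the line $\{x\in\R^2\colon x_2^2=0\}$, condition $\CQ{0}$ fails everywhere. But a polynomial mapping on a line with a nonempty bounded section is constant or has a compact sublevel set there, so it has a Pareto solution.
\end{remark}

\begin{example}
Consider the complementarity constraints
\[
S:=\{x\in\R^4\colon x_1x_2=0,\ x_1\ge0,\ x_2\ge0\}.
\]
The Mangasarian--Fromovitz condition holds nowhere, while Guignard's condition holds everywhere. So assertions (ii)--(iv) of Theorem~\ref{main} hold for one or two objectives. For three objectives, take
\[
f(x):=\big(x_1-2x_2,\ x_2-2x_1,\ x_1-2x_2+\omega(x_3,x_4)\big),\qquad\bar y:=(0,0,1).
\]
On $S_{\bar y}$ we have $x_1=x_2=0$, so the section is bounded. There $d:=(1,1,0,0)$ lies in $L(x)$ and $\langle\nabla f_k(x),d\rangle=-1$ for all $k$, whence $v\ge1/\sqrt2$. Still there is no Pareto solution.
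\end{example}

The higher levels of the hierarchy are needed in (iv) only when $\bar y$ is itself a weak Pareto value.

\begin{theorem}\label{weak}
Fix $p\ge1$. The following assertions are equivalent, where {\rm(ii)} and {\rm(iii)} are required for all admissible $f\colon\R^n\to\R^p$ and all $\bar y\in f(S)$ with bounded section.
\begin{itemize}
\item[(i)] $S$ satisfies $\CQi{0}$.
\item[(ii)] If the Cerami condition holds at $\bar y$ and $\bar y$ is not a weak Pareto value, then \eqref{problem} has a Pareto solution.
\item[(iii)] If the Palais--Smale condition holds at $\bar y$, then \eqref{problem} has a weak Pareto solution.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take $y\in f(S)$ with $y<\bar y$. By Theorem~\ref{bounded} with $q=0$, the set $S_y$ is compact. A minimizer of $\sum_kf_k$ on it is a Pareto solution.

(ii)$\Rightarrow$(iii). Either $\bar y$ is the value of a weak Pareto solution, or (ii) applies.

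(iii)$\Rightarrow$(i). If (i) fails, take $p$ copies of the function in Case 1 of the preceding proof.
\end{proof}

If normals replace multipliers, no qualification is needed. For a closed semi-algebraic set $S$ and a locally Lipschitz semi-algebraic mapping $f$, put
\begin{align*}
\Sigma_N&:=\Big\{x\in S\colon 0\in\sum_k\tau_k\partial f_k(x)+N(x;S)\text{ for some }\tau\in\Delta_p\Big\},\\
\Gamma^+_N&:=\Big\{x\in S\colon\mu x\in\sum_k\tau_k\partial f_k(x)+N(x;S)\text{ for some }\tau\in\Delta_p,\ \tau>0,\ \mu\in\R\Big\}.
\end{align*}
Define \emph{$N$-descending curves} by using these sets in Definition~\ref{descending}. Let $\mathcal D$ be the set of $y\in\R^p$ such that $S_y$ contains an $N$-descending curve. Thus $y\in\mathcal D$ exactly when some such curve has limit value $z\le y$, with $z_k<y_k$ for each component that is not eventually constant. Write ${\rm Min}\,A$ for the set of minimal elements of $A\subset\R^p$.

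\begin{theorem}\label{free}
Let $S$ be any closed semi-algebraic set, and let $f$ be locally Lipschitz and semi-algebraic. For every $\bar y\in f(S)$, the set $S_{\bar y}$ contains a Pareto solution or an $N$-descending curve whose limit value is not in $f(S)+\R^p_+$. Moreover,
\[
f(\mathrm{sol}\,\eqref{problem})=\big({\rm Min}\,f(\Sigma_N)\big)\setminus\mathcal D,
\]
and a Pareto solution exists if and only if $f(\Sigma_N)\not\subset\mathcal D$.
\end{theorem}

\begin{proof}
We use the following rules for locally Lipschitz functions \cite{Mord}. A local minimizer $x$ of $\psi$ on $S$ satisfies $0\in\partial\psi(x)+N(x;S)$. The subdifferential of a sum lies in the sum of the subdifferentials. That of a finite maximum consists of convex combinations of subgradients of the active functions, one for each. Finally, $\partial(\beta\circ\psi)(x)=\beta'(\psi(x))\partial\psi(x)$ if $\beta$ is $C^1$ with $\beta'>0$.

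Apply these rules to the two local minimization problems in the proof of Lemma~\ref{barrier}. They give that lemma for $\Sigma_N$ and $\Gamma^+_N$, with no qualification. Both sets are semi-algebraic. The proof of (i)$\Rightarrow$(ii) in Theorem~\ref{main} uses only that lemma, semi-algebraicity, continuity of $f$ and closedness of $S$. This proves the first assertion.

A Pareto solution $\bar x$ minimizes $\max_k(f_k-f_k(\bar x))$ on $S$, so $\bar x\in\Sigma_N$ and $f(\bar x)\in{\rm Min}\,f(\Sigma_N)$. As $f$ is constant on $S_{f(\bar x)}$, we have $f(\bar x)\notin\mathcal D$. Conversely, let $y\in f(\Sigma_N)\setminus\mathcal D$. By the first assertion, $S_y$ contains a Pareto solution $\bar x$, which lies in $\Sigma_N$. If $y$ is minimal in $f(\Sigma_N)$, then $f(\bar x)=y$.
\end{proof}

\begin{remark}
For $p=1$, the last criterion is essentially that of \cite[Theorem 3.3]{Pham} and \cite[Theorem 4.4]{LLP}. For general $p$, each condition in \cite[Theorem 4.1]{KMPT} requires a bounded section at $\bar y$, and requires the Palais--Smale, Cerami or tangency values at $\bar y$, formed with limiting normals, to be attained. By Lemma~\ref{chain} and the computation in Lemma~\ref{cerami}, a finite limit value of an $N$-descending curve in $S_{\bar y}$ is a value of all three kinds. So for semi-algebraic data, Theorem~\ref{free} gives a solution at every $\bar y$ where those conditions hold. The next example shows that it does so at other values too.
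\end{remark}

\begin{example}
(i) Let $S:=\{x\in\R^3\colon x_1x_2=1\}$ and $f(x):=(x_1,x_2)$. There is no descending curve, since $x_1$ and $1/x_1$ can both be nonincreasing along a curve only if they are constant. So Theorems~\ref{main} and~\ref{free} give a Pareto solution below every $\bar y\in f(S)$. All nonempty sublevel sets are unbounded, so \cite[Theorem 5.1]{Duan} never applies. The section at $\bar y\in f(S)$ is bounded only if $\bar y<0$, so the conditions of \cite[Theorem 4.1]{KMPT} hold only where $\bar y$ is already a Pareto value.

(ii) Let $S:=\R^3$ and $f(x):=(x_1^2,\ x_1^2\,\omega(x_2,x_3))$. Then $f(S)=\{0\}\cup{\rm int}\,\R^2_+$, and the hypotheses of Theorem~\ref{main}(iii) hold at every $\bar y\in f(S)$. Let $\bar y\ne0$. At $x=(\sqrt{\bar y_1},\,s/(1+s^2),\,s)$, both $f_2(x)$ and $\|\nabla f_2(x)\|$ are $O(s^{-2})$ as $s\to\infty$. Hence $K_{\infty,\le\bar y}(f,S)$ contains the unattained value $(\bar y_1,0)$.
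\end{example}

\section{Conclusions and Further Discussions}\label{Sec:6}

For $p$ admissible objectives, a bounded section and the Palais--Smale condition give weak Pareto solutions, Pareto solutions and properness under exactly $\CQi{0}$, $\CQi{p-1}$ and $\CQi{p}$, respectively. The assumption $\MF$ implies all three and so hides the difference between them. Under the middle one, only descending tangency curves can obstruct existence. Two questions remain.
\begin{itemize}
\item[(i)] [Polynomial objectives on a fixed set] By Remark~\ref{line}, the polynomial existence theorem can hold for global algebraic reasons when $\CQi{p-1}$ fails. For which sets without two free variables does this happen?
\item[(ii)] [Verification] Each $\CQi{q}$ is a first-order statement about the coefficients of the constraints, so it is decidable by quantifier elimination. Can the nearest point description in Lemma~\ref{hierarchy} be turned into a practical test for $\CQi{0}$?
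\end{itemize}

\end{document}
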